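\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsfonts}

\def\R{{\mathbb{R}}}
\def\E{{\mathbb E}}
\def\X{{\mathcal X}}
\def\B{{\mathcal B}}
\def\yh{{\widehat{y}}}
\def\sign{{\rm sign}}
\def\vol{{\rm vol}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newenvironment{proof}{\noindent {\sc Proof:}}{$\Box$ \medskip}

\title{The limits of region-based active learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dasgupta and Freund bound the cost of actively labeling a point in terms of two critical levels and the size of a boundary set. We ask how many queries their guarantee requires when the label function is arbitrary. For critical levels $a \leq b$, passive learning needs about $2^b$. We show that on evenly spread data in $\R^d$ the optimal number is $2^{b-(b-a)/d}$, up to logarithmic factors. If the correct label need only appear with bias $\gamma$ in some neighborhood at each level from $a$ on, it becomes $2^{b-\Theta(\gamma)(b-a)}$: the bias threshold enters the exponent. Both results come from upper and lower bounds that hold on every instance. We also construct a planar data set on which no polynomial saving is possible, and a one-dimensional instance on which the original algorithm needs polynomially many queries although polylogarithmically many suffice.
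\end{abstract}

\section{Introduction}

An \emph{active learner} is handed a set $X$ of $n$ points and pays for each label it inspects. The label of $x$ is a random sign, independent of the other labels, with unknown mean $\eta(x) \in [-1,1]$. The learner tries to recover $g^*(x) = \sign(\eta(x))$ at points where $|\eta(x)| \geq \gamma$, for a given $0 < \gamma < 1$.

Dasgupta and Freund~\cite{DF23} gave an algorithm for this problem whose guarantee holds for every $\eta$. It estimates the average of $\eta$, or \emph{bias}, on overlapping neighborhoods. These are arranged in levels, a neighborhood at level $\ell$ holding about $n/2^\ell$ points. Queries are concentrated around ``known unknowns'', the points that lie in both a positively and a negatively biased neighborhood.

\subsection{The cost of two critical levels}

The analysis in \cite{DF23} attaches two levels to each point $x$. At level $L_1(x)$ there is a neighborhood of $x$ that favors the correct label with bias $\gamma$, and keeps doing so however it is shrunk around $x$. From level $L_2(x)$ on, no neighborhood of $x$ favors the wrong label. Theorem~7 of \cite{DF23} says that all points with $L_1(x) \leq a$ and $L_2(x) \leq b$ are correctly labeled after
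\begin{equation}
\widetilde{O}\bigg( 2^a + \frac{1}{n} \sum_{\ell \leq b} 2^\ell |\Delta_\ell| \bigg)
\label{eq:DF}
\end{equation}
queries. The \emph{boundary set} $\Delta_\ell$ consists of the data in the level-$\ell$ neighborhoods of points with $L_2(x) \geq \ell$. In this introduction $\gamma$ and the dimension are fixed, and tildes hide powers of $\log n$.

If $\eta$ changes sign rapidly on a constant fraction of the data, then (\ref{eq:DF}) is of order $2^b$, which is also the cost of passive learning. The savings derived in \cite{DF23} therefore come from conditions on the decision boundary. We study the best possible cost of the same guarantee in the absence of such conditions.

\subsection{Two key questions}

The first question is \emph{which known unknowns have to be examined}. Suppose $L_1(x) \leq a$. Then the correct label of $x$ has evidence in its favor at every level from $a$ on, so a label whose evidence lapses even once can be discarded. What remains are the \emph{persistent} known unknowns, at which both labels have an unbroken record. These cannot be skipped: a small local change to $\eta$ turns such a point into one that must be labeled $+1$, and another turns it into one that must be labeled $-1$.

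The second question is \emph{how many persistent known unknowns there can be}. At any single level, nearly every point can be a known unknown. But $\eta$ is bounded, and this limits how long its averages can keep oscillating. The optimal exponents come from determining this limit.

\subsection{Results}

Our neighborhoods are Euclidean balls. Most of the results concern \emph{even} data sets. These include all data sets on the line, and typical samples from any density on $[0,1]^d$ that is bounded above and below.

In Section~\ref{sec:algorithm}, we define persistent known unknowns and give an algorithm that pursues only them. We also introduce a level $L_0(x) \leq L_1(x)$, from which on each level has \emph{some} neighborhood of $x$ with bias $\gamma$ towards the correct label.

In Section~\ref{sec:instance}, we show that on even data this algorithm is optimal for each individual $\eta$, up to logarithmic factors and a small change in $\gamma$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). In Section~\ref{sec:worst}, we find the worst case over $\eta$. The optimal numbers of queries are as follows, up to logarithmic factors.

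\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
Data & Points to be labeled & Queries & \\ \hline
even, in $\R^d$ & $L_1 \leq a,\ L_2 \leq b$ & $2^{b - (b-a)/d}$ & Theorem~\ref{thm:L1} \\
even, in $\R^d$ & $L_0 \leq a,\ L_2 \leq b$ & $2^{b - \Theta(\gamma)(b-a)}$ & Theorem~\ref{thm:L0} \\
worst case in $\R^2$ & $L_1 \leq 1,\ L_2 \leq b$ & $2^b$ & Theorem~\ref{thm:planar}
\end{tabular}
\end{center}

The exponent $1-1/d$ in the first line is the one that \cite{DF23} obtain by assuming Massart noise and a boundary of bounded curvature. It turns out to require no assumption on $\eta$, and it cannot be improved. In the second line, active learning still always saves a power of $2^{b-a}$, but this power is proportional to $\gamma$, even when $d=1$. The third line shows that some condition on the data is necessary. Finally, Theorem~\ref{thm:cantor} shows that a better analysis of the original algorithm would not give the first line.

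All the lower bounds concern the pointwise guarantee of \cite{DF23}, as opposed to the fraction of points mislabeled. We do not optimize the dependence on $d$, or the dependence on $\gamma$ outside the exponent.

\subsection{Related work}

Minimax rates for nonparametric active learning are known for smooth decision boundaries~\cite{CN08}, and for smooth $\eta$ under margin conditions~\cite{M12,LCK17,KYZ22}. Hierarchical methods~\cite{DH08,KUB15} save labels when the clusters quickly become pure. In all these results the saving comes from a condition on the labels. We know of no earlier lower bound in terms of critical levels, and no earlier improvement of (\ref{eq:DF}) for arbitrary $\eta$.

The level structure and Poisson sampling in our algorithm are taken from \cite{DF23}. Lower bounds by disjoint local changes to a single instance are standard, and underlie the star number of \cite{HY15}.

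The bound for $L_1$ is a quantitative form of the cone argument of geometric measure theory. The closest version we know is Del Nin's proof that the jump set of any locally integrable function is rectifiable~\cite{D20}. Bagemihl's theorem on ambiguous points~\cite{B55} is in the same spirit.

The bound for $L_0$ is related to exponential upcrossing inequalities for ergodic averages~\cite{I96,KW99,H09}. Those follow a nested sequence of averaging sets. Our balls are neither nested nor centered at the point, and we need the correct order of the decay rate in $\gamma$. The last step of our proof is the John--Nirenberg iteration~\cite{JN61}. The matching construction uses a local lemma argument like that of Peres and Schlag~\cite{PS10}.

\section{Persistent known unknowns}
\label{sec:algorithm}

Throughout, $X$ consists of $n$ distinct points of $\X = [0,1]^d$, and $\B$ is the collection of open balls $B(z,r)$ with $z \in \X$.

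\subsection{Neighborhoods and critical levels}

We use the notation of \cite{DF23}. Write $X_B = X \cap B$, and let $\eta_X(B)$ be the average of $\eta$ over $X_B$. A ball is at level $\ell \in \{0, \ldots, \lceil \lg n \rceil - 1\}$ if
$$ n/2^{\ell+1} \ \leq \ |X_B| \ < \ n/2^\ell .$$
The balls at level $\ell$ that contain $x$ form $\B_\ell(x)$, and $\B_{\leq \ell}(x)$, $\B_{\geq \ell}(x)$ are the corresponding unions over levels. Balls can be resized one point at a time.

\begin{lemma}
If $x \in X_B$ and $1 \leq j \leq n$, there is $B' \in \B$ with $x \in B'$ and $|X_{B'}| = j$, such that one of $X_B, X_{B'}$ contains the other.
\label{lemma:resize}
\end{lemma}

This and all other proofs are in the appendix. It follows that the set
$$ N_\ell(x) = \bigcup_{B \in \B_\ell(x)} X_B $$
contains $X_B$ for every $B \in \B_{\geq \ell}(x)$.

\begin{defn}[Critical levels]
Let $x \in X$ have $s = \sign(\eta(x)) \neq 0$.
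\begin{itemize}
\item $L_0(x)$ is the least level $\ell$ such that for each level $j \geq \ell$, some $B \in \B_j(x)$ has $s \cdot \eta_X(B) \geq \gamma$.
\item $L_1(x)$ is the least level of a ball $B_o \ni x$ such that every ball $B \ni x$ with $X_B \subset X_{B_o}$ has $s \cdot \eta_X(B) \geq \gamma$.
\item $L_2(x)$ is the least level $\ell$ such that every $B \in \B_{\geq \ell}(x)$ has $s \cdot \eta_X(B) \geq 0$.
\end{itemize}
The value is $\infty$ if there is no such level, or if $\eta(x) = 0$.
\end{defn}

The levels $L_1$ and $L_2$ are those of \cite{DF23}. Their definition of $L_2$ has a second clause, which for Euclidean balls follows from the first by Lemma~\ref{lemma:resize}. The same lemma gives $L_0(x) \leq L_1(x)$. Since the last level consists of singletons, each of $L_0(x)$ and $L_1(x)$ is finite exactly when $|\eta(x)| \geq \gamma$.

\begin{defn}[Label complexity]
Fix $X$, $\gamma$, an index $i \in \{0,1\}$, and levels $a \leq b$. A \emph{target} is a point with $L_i(x) \leq a$ and $L_2(x) \leq b$. A learner is \emph{valid} if, for every $\eta$ and every target $x$ of that $\eta$, it halts with $\yh(x) = g^*(x)$ with probability at least $3/4$. Let $m_i(a,b)$ be the infimum, over valid learners, of the worst-case expected number of queries.
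\end{defn}

Our lower bounds allow the learner to know $a$ and $b$, and even to draw fresh labels at the same point. Our algorithm needs neither, and is correct on all targets simultaneously.

\subsection{Surviving labels}

\begin{defn}[Survival]
Fix $i$, $a$ and a threshold $\theta > 0$. For $\ell \geq a$, a label $s \in \{-1,+1\}$ \emph{survives level $\ell$} at $x$ if:
\begin{itemize}
\item for $i=0$: for each $a \leq j \leq \ell$, some $B \in \B_j(x)$ has $s \cdot \eta_X(B) \geq \theta$;
\item for $i=1$: there is $B_o \in \B_a(x)$ such that every $B \in \B_{\leq \ell}(x)$ with $X_B \subset X_{B_o}$ has $s \cdot \eta_X(B) \geq \theta$.
\end{itemize}
\label{defn:survival}
\end{defn}

\begin{defn}[Persistent known unknowns]
Let $K_a = X$. For $\ell > a$, let $K_\ell$ be the set of points at which both labels survive level $\ell-1$. Define
$$ \Gamma_\ell = \bigcup_{x \in K_\ell} N_\ell(x), \qquad W_\theta = \max_{a \leq \ell \leq b} \frac{2^\ell |\Gamma_\ell|}{n} .$$
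\end{defn}

We call $W_\theta$ the \emph{width} of the instance. It depends on $i,a,b$ and $\eta$, and lies between $2^a$ and $2^b$. For $\ell > a$, points of $K_\ell$ have $L_2(x) \geq \ell$, so $\Gamma_\ell \subset \Delta_\ell$.

\subsection{An algorithm that pursues only persistent conflicts}

The algorithm appears in Figure~\ref{alg:main}. It has a tolerance $0 < \epsilon \leq \gamma/4$ and a failure probability $\delta$, and uses
$$ k = \left\lceil \frac{3}{\epsilon^2} \ln \frac{8 n^{d+1}}{\delta} \right\rceil, \qquad \tau_\ell = \frac{2^{\ell+1} k}{n} .$$
We require $b \leq \lg(n/2k)$, so that $\tau_b \leq 1$. Each $z \in X$ receives an independent uniform value $T_z \in [0,1]$. Writing $Y_z$ for the label of $z$, the bias of a ball at level $\ell$ is estimated by
$$ \widehat{\eta}(B) = \frac{1}{\tau_\ell |X_B|} \sum_{z \in X_B :\, T_z \leq \tau_\ell} Y_z .$$

\begin{figure}[h!]
\framebox{
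\begin{minipage}[t]{6.3in}
\begin{itemize}
\item Set $U = X$, and $\yh(x) = 0$ for all $x$
\item For $\ell = a, \ldots, b$:
\begin{itemize}
\item Query every $z \in \bigcup_{x \in U} N_\ell(x)$ with $T_z \leq \tau_\ell$ whose label is not yet known
\item For each $x \in U$:
\begin{itemize}
\item Find the labels that survive level $\ell$ at $x$, using $\widehat{\eta}$ in place of $\eta_X$ and $\theta = \gamma - \epsilon$
\item If exactly one survives, assign it to $\yh(x)$
\item If fewer than two survive, remove $x$ from $U$
\end{itemize}
\end{itemize}
\end{itemize}
\end{minipage}}
\caption{The algorithm for given $i,a,b$. A point that leaves $U$ never returns.}
\label{alg:main}
\end{figure}

The \emph{anytime version} runs one copy for each $0 \leq a \leq \lg(n/2k)$, all with $b = \lfloor \lg(n/2k) \rfloor$. The copies share the values $T_z$ and take turns making one query each. At any moment, $\yh(x)$ is taken from the copy with the largest $a$ among those that have assigned $x$ a label.

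\section{Analysis: individual instances}
\label{sec:instance}

\subsection{An upper bound in terms of width}

\begin{thm}
For any $X$, $\eta$ and $i$, with probability at least $1-\delta$ the following holds for all $a \leq b \leq \lg(n/2k)$. The algorithm of Figure~\ref{alg:main} labels all targets correctly and makes at most
$$ 4k \, (b-a+1) \, W_{\gamma - 2\epsilon} $$
queries. In the anytime version, all these targets are correctly labeled after at most $\lg n$ times as many queries, and remain so.
\label{thm:upper}
\end{thm}

Since $\Gamma_\ell \subset \Delta_\ell$ for $\ell > a$, this is never worse than (\ref{eq:DF}) by more than logarithmic factors when $\epsilon = \gamma/4$.

\subsection{A lower bound in terms of width}

Every valid learner has to look near every persistent known unknown.

\begin{lemma}
Take any $X$ and $\eta$, any $a \leq \ell \leq b$, and $\theta = \gamma$. If $x \in K_\ell$, then a valid learner run on $\eta$ queries a point of $N_\ell(x)$ with probability at least $1/2$.
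\label{lemma:plant}
\end{lemma}

To turn this into a count of queries, we need many of the sets $N_\ell(x)$ to be disjoint.

\begin{defn}[Even data]
Let $1/h$ be an integer, and partition $\X$ into cubes of side $h$. We say $X$ is \emph{$(\kappa,h)$-even} if each cube holds between $nh^d/\kappa$ and $\kappa n h^d$ of its points.
\end{defn}

From now on, $c$ and $C$ denote positive constants that depend only on $d$ and $\kappa$ and may change from line to line. We call level $b$ \emph{resolved} if $b \leq \lg(n/2k)$ and $2^{-b/d} \geq C_\gamma h$, where $C_\gamma$ is a sufficiently large constant depending on $d$, $\kappa$ and $\gamma$.

By the Chernoff bound, a sample from a density on $\X$ bounded between two positive constants is, with high probability, even with constant $\kappa$ and $h^d = \Theta((\log n)/n)$. For fixed parameters, all levels up to $\lg(n/\log n) - O(1)$ are then resolved. Up to the additive constant, this is the range covered by \cite{DF23}. When $d=1$ only the order of the points matters, so every data set may be treated as $(1,1/n)$-even.

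\begin{thm}
Let $X$ be even and $b$ resolved. For \emph{every} $\eta$, every valid learner makes at least $c \, W_\gamma$ queries in expectation when run on $\eta$.
\label{thm:lower}
\end{thm}

\subsection{Example: Planar data on which adaptivity does not help}

On any data set, all the queries of Figure~\ref{alg:main} are among the points with $T_z \leq \tau_b$. These form a passive sample of expected size $2k \cdot 2^b$. Without evenness, at most a factor $O(k)$ can be saved over this.

\begin{thm}
For all integers $b \geq 4$ and $q \geq 1/(1-\gamma)$, there is a set of $n = 2^b q$ points in the plane for which $m_1(1,b) \geq 2^b/32$.
\label{thm:planar}
\end{thm}

The expensive instance here is a half-plane. Its boundary carries many tiny clusters, any one of which could have been attached to either side.

\section{Analysis: worst case over label functions}
\label{sec:worst}

In this section $X$ is even and $b$ is resolved. We take $\epsilon = \gamma/4$ and $\delta = 1/4$, so that $k = O((d \log n)/\gamma^2)$. The lower bounds in Theorems~\ref{thm:L1} and~\ref{thm:L0} assume $a \geq a_o$, for a constant $a_o$ depending only on $d$ and $\kappa$. The upper bounds hold for all $a$.

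\subsection{The level $L_1$: a saving of one dimension}

If both labels survive at $x$ in the sense of $i=1$, then there are two families of balls, one positive and one negative, that shrink to $x$ along fixed directions. Translating $x$ along the difference of these directions would carry a positive ball onto a negative one. Thus points of $K_\ell$ with similar directions cannot line up in that way, and this removes a dimension.

\begin{lemma}
For $i=1$, every $\eta$ and every $0 < \theta \leq 1$, we have $W_\theta \leq C \theta^{-4d} \, 2^{b-(b-a)/d}$.
\label{lemma:cone}
\end{lemma}

Parallel stripes of alternating sign show that the exponent is correct.

\begin{thm}
We have
$$ c \, 2^{b-(b-a)/d} \ \leq \ m_1(a,b) \ \leq \ C \gamma^{-4d} \, k \, (b-a+1) \, 2^{b-(b-a)/d} .$$
A valid learner that chooses all its queries before seeing any label makes at least $c \, 2^b$ queries in expectation.
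\label{thm:L1}
\end{thm}

For instance, on the line, the anytime algorithm labels every point whose critical levels are resolved within $O(2^{L_1(x)} \log^3 n)$ queries, for fixed $\gamma$. This holds for all $X$ and all $\eta$.

\subsection{The level $L_0$: an exponent that depends on $\gamma$}

For $i=0$, the balls that support a label may lie in different directions at different levels, and the preceding argument fails. Instead, we refine a partition of the data and track the total absolute sum of $\eta$ over its parts. A conflict inside one part lets us raise this total in proportion to $\theta$, and the total cannot exceed the number of points.

\begin{lemma}
For $i=0$, every $\eta$ and every $0 < \theta \leq 1$, we have $W_\theta \leq C \, 2^{b - c\theta(b-a)}$.
\label{lemma:packing}
\end{lemma}

For the converse, we place a small \emph{dipole}, a positive patch beside an equal negative patch, at the centers of the dyadic cubes. The dipoles of each size occupy a fraction $O(\gamma)$ of the space. A dipole affects the bias of a ball only if the boundary of the ball passes through it. We show that at each level, a ball around a point that stays clear of the dipoles can be made to split a chosen one while cutting few others.

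\begin{lemma}
For $i=0$ and $a \geq a_o$, there is $\eta: X \to \{-1,0,1\}$ with $W_\gamma \geq c \, 2^{b - C\gamma(b-a)}$.
\label{lemma:dipole}
\end{lemma}

\begin{thm}
With constants that do not depend on $\gamma$,
$$ c \, 2^{b - C\gamma(b-a)} \ \leq \ m_0(a,b) \ \leq \ C k \, (b-a+1) \, 2^{b - c\gamma(b-a)} .$$
\label{thm:L0}
\end{thm}

A learner that is valid for $i=0$ is also valid for $i=1$, so non-adaptive learners again need $c \, 2^b$ queries.

\subsection{Example: One-dimensional data with a Cantor set of conflicts}

The algorithm of \cite{DF23} finishes with all the known unknowns at one level before making focused queries at the next. It can therefore be held up by conflicts that persist in the sense of $i=0$, even when the point of interest has small $L_1$.

\begin{thm}
Let $\gamma = 1/8$ and let $n$ be a large power of $16$. There are noise-free labels on $n$ points of the line, and a point $x^*$ with $L_1(x^*) \leq 1$ and $L_2(x^*) \leq \frac{3}{4} \lg n + 7$, with the following properties.
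\begin{enumerate}
\item[(a)] Run the algorithm of \cite{DF23} with fixed confidence parameter $\delta'$ and its prescribed sample size $\Theta(\log n)$ per ball. With probability $1 - \delta' - o(1)$, it does not label $x^*$ with fewer than $n^{1/4}/2$ queries.
\item[(b)] With probability at least $3/4$, our anytime algorithm with $i=1$ labels $x^*$ correctly after $O(\log^3 n)$ queries.
\end{enumerate}
\label{thm:cantor}
\end{thm}

\appendix

\section{Technicalities: individual instances}

\subsection{Resizing a ball: Proof of Lemma~\ref{lemma:resize}}

Let $B = B(z,r)$. Decrease $r$ slightly, so that $X_B$ is unchanged and no data point is on the boundary. Now perturb $(z,r)$, keeping $z \in \X$ and $X_B$ unchanged, so that the distances $\|y-z\|$, $y \in X$, are distinct, and so are the ratios
$$ \frac{r^2 - \|y-z\|^2}{\|y-x\|^2}, \qquad y \in X \setminus \{x\} .$$
This is possible because each coincidence is a nontrivial polynomial equation in $(z,r)$.

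Increasing $r$ now adds points one at a time. For $t \geq 0$, the set $\{y : r^2 - \|y-z\|^2 > t\|y-x\|^2\}$ is a ball that contains $x$ and is centered at $(z+tx)/(1+t) \in \X$. As $t$ increases, it loses the other points of $X_B$ one at a time.

\subsection{Correctness and cost: Proof of Theorem~\ref{thm:upper}}

Draw all labels in advance, so that $\widehat{\eta}(B)$ is defined for every ball at a level $\ell \leq \lg(n/2k)$. The variables ${\bf 1}(T_z \leq \tau_\ell) Y_z$ are independent, lie in $[-1,1]$, and have mean $\tau_\ell \eta(z)$ and variance at most $\tau_\ell$. Since $\tau_\ell |X_B| \geq k$, Bernstein's inequality gives
$$ \Pr\big(|\widehat{\eta}(B) - \eta_X(B)| \geq \epsilon\big) \ \leq \ 2 \exp\left( - \frac{\epsilon^2 k}{2 + 4\epsilon/3} \right) \ \leq \ 2e^{-\epsilon^2 k/3} .$$
Balls have VC dimension $d+1$, so there are at most $2n^{d+1}$ distinct sets $X_B$. With probability at least $1-\delta/2$, all estimates therefore have error below $\epsilon$.

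The sets $\Gamma_\ell$ for $\theta = \gamma - 2\epsilon$ are not random, and each nonempty one has $\tau_\ell |\Gamma_\ell| \geq k$. By the Chernoff bound, it has more than $2\tau_\ell|\Gamma_\ell|$ points with $T_z \leq \tau_\ell$ with probability at most $e^{-k/3}$. A union bound over the at most $n^2$ pairs $(a,\ell)$ costs less than $\delta/2$. Assume that none of these failures occurs.

A label that survives empirically at threshold $\gamma-\epsilon$ truly survives at threshold $\gamma - 2\epsilon$. Hence $U \subset K_\ell$ at the start of round $\ell$, and that round makes at most $2\tau_\ell|\Gamma_\ell| \leq 4k W_{\gamma-2\epsilon}$ queries.

If $L_i(x) \leq a$, then $g^*(x)$ survives every level at threshold $\gamma$; for $i=1$, shrink $B_o$ to level $a$ by Lemma~\ref{lemma:resize}. It thus always survives empirically, and $x$ can leave $U$ only with the correct label. For the wrong label to survive level $\ell$ empirically, some $B \in \B_\ell(x)$ must have $-g^*(x) \eta_X(B) > \gamma - 2\epsilon > 0$; for $i=1$ this again uses Lemma~\ref{lemma:resize}. That is impossible once $\ell \geq L_2(x)$. So every target is labeled by the end of round $b$.

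In the anytime version there are at most $\lg n$ copies, so copy $a$ completes round $b$ within the stated number of queries. From then on, the label of a target comes from a copy $a' \geq a \geq L_i(x)$, and we have just seen that such a copy cannot mislabel it.

\subsection{Planting a target: Proof of Lemma~\ref{lemma:plant}}

For $s \in \{-1,+1\}$, let $\eta^s$ equal $s$ on $N_\ell(x)$ and $\eta$ elsewhere. Under $\eta^s$, every ball of $\B_{\geq \ell}(x)$ has bias $s$. Thus $L_2(x) \leq \ell \leq b$, and if $\ell = a$ then also $L_i(x) \leq a$. If $\ell > a$, then $s$ survives level $\ell-1$ under $\eta$. It still does under $\eta^s$, because $s\eta^s \geq s\eta$ pointwise. It therefore survives all levels, and again $L_i(x) \leq a$. So $x$ is a target of $\eta^s$, with label $s$.

Let $E$ be the event that the learner never queries $N_\ell(x)$. Any event contained in $E$ that is determined by the learner's run has the same probability under $\eta$, $\eta^{+1}$ and $\eta^{-1}$. By validity, for each $s$, the event that $E$ occurs and the learner fails to output $\yh(x) = s$ has probability at most $1/4$. These two events cover $E$.

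\subsection{Sampling level and radius}

Let $X$ be even. For $S \subset \R^d$, let $S^+ = \{y + v : y \in S, \|v\| \leq \sqrt{d}\, h\}$. By considering the grid cubes that meet $S$, we get
\begin{equation}
|X \cap S| \leq \kappa n \, \vol(S^+), \qquad |X \cap S^+| \geq (n/\kappa) \, \vol(S \cap \X) .
\label{eq:count}
\end{equation}
Write $r_\ell = 2^{-\ell/d}$.

\begin{lemma}
A ball $B \in \B$ of radius $t \in [2\sqrt{d}\,h, \sqrt{d}]$ has $|X_B| \geq c n t^d$. Moreover, there is $A = A(d,\kappa) \geq 2$ such that, whenever $r_\ell \geq Ah$:
\begin{enumerate}
\item[(a)] a ball of radius at least $A r_\ell$ holds at least $n/2^\ell$ points;
\item[(b)] a ball of radius at most $r_\ell/A$ holds fewer than $n/2^{\ell+1}$ points.
\end{enumerate}
In particular, balls at level $\ell$ have radius between $r_\ell/A$ and $Ar_\ell$, and $N_\ell(x) \subset B(x, 2Ar_\ell)$.
\label{lemma:radius}
\end{lemma}
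\begin{proof}
Contracting $\X$ towards the center $z$ shows that $\vol(B(z,t/2) \cap \X) \geq (t/(2\sqrt{d}))^d$. The first claim then follows from (\ref{eq:count}). It gives (a) for large $A$, since balls of radius above $\sqrt{d}$ contain all of $X$. In (b), the count is at most $Cn((1+\sqrt{d})r_\ell/A)^d$ by (\ref{eq:count}), and this is below $n r_\ell^d/2$ for large $A$.
\end{proof}

We take $C_\gamma \geq A$, so that the lemma applies to all levels $\ell \leq b$.

\subsection{The instance lower bound: Proof of Theorem~\ref{thm:lower}}

Fix $a \leq \ell \leq b$. Let $P$ be a maximal subset of $K_\ell$ whose points are at least $4Ar_\ell$ apart. The sets $N_\ell(x)$, $x \in P$, are disjoint, so by Lemma~\ref{lemma:plant} the expected number of queries is at least $|P|/2$. By maximality, the balls $B(x,6Ar_\ell)$, $x \in P$, cover $\Gamma_\ell$. Hence $|\Gamma_\ell| \leq C|P| n/2^\ell$ by (\ref{eq:count}).

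\subsection{The planar example: Proof of Theorem~\ref{thm:planar}}

Pick $G = 2^b/16$ distinct points $x_1, \ldots, x_G$ on the segment $[0.49,0.51] \times \{1/2\}$. Let $\zeta < 0.01$ be less than a quarter of the distance between any two of them. Give each $x_j$ four \emph{arms}: for each $e \in \{\pm e_1, \pm e_2\}$, add $q$ points $x_j + te$ with $0 < t < \zeta$. This uses $G(4q+1) \leq 5n/16$ points. Put the rest in two clusters of at least $n/4$ points each, within distance $0.01$ of $(1/2,3/4)$ and $(1/2,1/4)$. Let $\eta$ be $+1$ above the line through the $x_j$, $-1$ below it, and $0$ on it.

For $s = \pm 1$, consider the disk centered at $x_j + s e_2/4$ with radius slightly more than $1/4$. It contains $x_j$ and one of the two clusters, and $\eta = s$ at all its data points other than $x_j$. If necessary, shrink it to level $1$ by Lemma~\ref{lemma:resize}. Any subset of at least $n/2^b = q$ of its points has bias at least $1 - 1/q \geq \gamma$ towards $s$. Thus $x_j \in K_b$.

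Next, any disk of radius at least $\zeta$ that contains $x_j$ contains a whole arm. Indeed, it contains some $B(x_j + u, \zeta)$ with $\|u\| < \zeta$. Choose $e$ with $\langle e,u \rangle \geq \|u\|/\sqrt{2}$. For $0<t<\zeta$,
$$ \|te - u\|^2 \ \leq \ t^2 - \sqrt{2}\, t\|u\| + \|u\|^2 \ \leq \ \max(t,\|u\|)^2 \ < \ \zeta^2 .$$
Balls at level $b$ have fewer than $q$ points, so $N_b(x_j) \subset B(x_j, 2\zeta)$. These sets are disjoint, and Lemma~\ref{lemma:plant} gives at least $G/2$ queries in expectation.

\section{Technicalities: worst case over label functions}

We choose $a_o$ so that $Ar_{a_o} \leq 1/32$, and write $\X_o = [1/4,3/4)^d$. Dyadic cubes are half-open, with the outer faces included so that those of each size partition $\X$.

\subsection{The cone argument: Proof of Lemma~\ref{lemma:cone}}

We first show that balls of equal radius and opposite bias have separated centers. Let $B = B(z,t)$ and $B' = B(z',t)$ belong to $\B$, with $2\sqrt{d}\,h \leq t \leq 1$ and $\|z-z'\| \leq t$. By (\ref{eq:count}) and Lemma~\ref{lemma:radius},
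$$ |\eta_X(B) - \eta_X(B')| \ \leq \ \frac{2\,|X_B \triangle X_{B'}|}{|X_B|} \ \leq \ C \, \frac{\|z-z'\| + h}{t} .$$
So there is $\lambda = c\theta \leq 1/(2\sqrt{d})$ such that, for all $z,z' \in \X$ and $h/\lambda \leq t \leq 1$,
\begin{equation}
\eta_X(B(z,t)) \geq \theta \ \mbox{ and } \ \eta_X(B(z',t)) \leq -\theta \quad \Longrightarrow \quad \|z-z'\| \geq \lambda t .
\label{eq:separated}
\end{equation}

Fix $a \leq \ell \leq b$. It is enough to prove
\begin{equation}
2^\ell|\Gamma_\ell|/n \ \leq \ C\theta^{-4d} \, 2^a (r_a/r_\ell)^{d-1} ,
\label{eq:cone-goal}
\end{equation}
since the right side is largest at $\ell = b$. Put $t_0 = 4Ar_\ell/\lambda$ and $t_1 = r_a/A$. If $t_0 > t_1$, then $2^{\ell-a} \leq C\theta^{-d}$ and (\ref{eq:cone-goal}) is trivial. So assume $t_0 \leq t_1$, which implies $\ell > a$.

Let $x \in K_\ell$, and let $B_o = B(z,R)$ witness the survival of $+1$ at $x$. Then $R \geq t_1$. Set $u_x = (z-x)/R$, a vector of norm less than $1$. For $t \in [t_0,t_1]$, the ball $B(x+tu_x,t)$ contains $x$, lies inside $B_o$, and is centered in $\X$. By Lemma~\ref{lemma:radius}(a) its level is below $\ell$, so its bias is at least $\theta$. Define $v_x$ in the same way for the label $-1$. Then (\ref{eq:separated}) gives
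\begin{equation}
\|(x + tu_x) - (x' + tv_{x'})\| \geq \lambda t \qquad \mbox{for all $x,x' \in K_\ell$ and $t \in [t_0,t_1]$.}
\label{eq:rays}
\end{equation}
Taking $x' = x$ shows that $\lambda \leq \|v_x - u_x\| \leq 2$.

Divide $K_\ell$ into at most $C\lambda^{-3d}2^a$ classes, within each of which the points $x$ have diameter at most $\lambda t_1$, and the vectors $u_x$ and the vectors $v_x$ each have diameter at most $\lambda/4$. Fix a class, and let $\nu = v_x - u_x$ for one of its members. By (\ref{eq:rays}), any two members $x,x'$ satisfy
\begin{equation}
\|x - x' - t\nu\| \geq \lambda t/2 \qquad \mbox{for all $t \in [t_0,t_1]$.}
\label{eq:cone}
\end{equation}

Cover the class by at most $C(r_a/r_\ell)^{d-1}$ tubes parallel to $\nu$, with cross-sections of diameter at most $r_\ell$. (For $d=1$ there is a single tube.) Take two members $x,x'$ in the same tube. After exchanging them if necessary, $x-x' = t\nu + e$ with $t \geq 0$, $e \perp \nu$ and $\|e\| \leq r_\ell$. We have $t \leq \|x-x'\|/\lambda \leq t_1$. If $t \geq t_0$, then (\ref{eq:cone}) gives $\|e\| \geq 2Ar_\ell$, which is false. So $t < t_0$ and $\|x-x'\| \leq 3t_0$.

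Thus $K_\ell$ is covered by $C\lambda^{-3d}2^a(r_a/r_\ell)^{d-1}$ sets of diameter at most $3t_0$. By (\ref{eq:count}), each has at most $Cnt_0^d \leq C\lambda^{-d} n/2^\ell$ data points within distance $2Ar_\ell$. This proves (\ref{eq:cone-goal}).

\subsection{Stripes: Proof of Theorem~\ref{thm:L1}}

For the upper bound, combine Theorem~\ref{thm:upper} with Lemma~\ref{lemma:cone} at $\theta = \gamma/2$, and stop the algorithm if it is about to exceed the resulting number of queries.

For the lower bound, let $R = Ar_a$ and $h' = \sqrt{d}\,h$. Cut $\X$ into stripes by hyperplanes perpendicular to $e_1$ and $4R$ apart, and let $\eta$ alternate between $+1$ and $-1$ on the stripes. Let $y \in \X_o$ lie on one of the hyperplanes. We claim that any data point $x$ within distance $h'$ of $y$ is in $K_b$, for $\theta = \gamma$. By evenness there is at least one such $x$.

Each of the two balls $B(y \pm (R-2h')e_1, R)$ contains $x$ and at least $n/2^a$ data points, so it can be shrunk to a ball $B_o \in \B_a(x)$. All points of $X_{B_o}$ have the same sign $s$, except for some within $2h'$ of the hyperplane, and the two choices give opposite signs. Now let $B \in \B_j(x)$, with $j < b$ and $X_B \subset X_{B_o}$. It holds at least $nr_j^d/2$ points. Its radius is at most $Ar_j$, so by (\ref{eq:count}) at most $Cnr_j^{d-1}h$ of them have the wrong sign. Therefore $s \cdot \eta_X(B) \geq 1 - Ch/r_b \geq \gamma$, since $b$ is resolved. This proves the claim.

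Take every second hyperplane, and on each a grid of points $y \in \X_o$ of spacing $5Ar_b$. This yields at least $c\, r_a^{-1} r_b^{-(d-1)} = c\, 2^{b-(b-a)/d}$ points of $K_b$ that are at least $4Ar_b$ apart. Their sets $N_b(x)$ are disjoint, and Lemma~\ref{lemma:plant} gives the bound.

Finally, the stripes can be shifted so that a hyperplane passes through any given $x \in X \cap \X_o$. The queries of a non-adaptive learner do not depend on $\eta$, so it must hit $N_b(x)$ with probability at least $1/2$ for every such $x$. By (\ref{eq:count}), there are $c\,2^b$ such points at mutual distance at least $4Ar_b$.

\subsection{Packing conflicts across levels: Proof of Lemma~\ref{lemma:packing}}

Consider dyadic cubes $P$ of side $w_P = 2^{-j} = r_{dj}$, with $dj \leq b$. Call $P$ \emph{conflicted} if some $x \in X \cap P$ has balls $B^+, B^- \in \B_{dj}(x)$ with $\eta_X(B^+) \geq \theta$ and $\eta_X(B^-) \leq -\theta$. Fix one such choice for each conflicted cube.

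\begin{lemma}
For every dyadic cube $Q$ of side at least $r_b$,
$$ \sum_{P \subset Q \ {\rm conflicted}} \vol(P) \ \leq \ \frac{C_1}{\theta} \, \vol(Q) ,$$
where $C_1 \geq 1$ depends only on $d$ and $\kappa$.
\label{lemma:carleson}
\end{lemma}
\begin{proof}
Let $Z$ be the set of data points within distance $2Aw_Q$ of $Q$. It contains the data of all the balls involved, and $|Z| \leq Cn\,\vol(Q)$. For $S \subset Z$ write $\sigma(S) = \sum_{z \in S}\eta(z)$. We maintain a partition of $Z$, initially with a single part, and the potential
$$ \Phi \ = \ \sum_{{\rm parts}\ S} |\sigma(S)| \ \leq \ |Z| .$$
Go through the conflicted cubes $P \subset Q$ from largest to smallest. There are two cases.

{\it Case 1:} $X_{B^+} \cup X_{B^-}$ lies in a single part $S$. Choose $B_P \in \{B^+,B^-\}$ with $\sigma(X_{B_P})\,\sigma(S) \leq 0$, and split $S$ into $X_{B_P}$ and $S \setminus X_{B_P}$. We say $P$ is \emph{selected}. Because the signs are opposed, $\Phi$ rises by exactly
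$$ 2|\sigma(X_{B_P})| \ \geq \ 2\theta|X_{B_P}| \ \geq \ \theta n \, \vol(P) .$$
So the selected cubes have total volume at most $(C/\theta)\vol(Q)$.

{\it Case 2:} Two points of $X_{B^+} \cup X_{B^-}$ lie in different parts. They were separated when some earlier cube $P'$ was selected, so exactly one of them is in $B_{P'}$. The segment between them meets the boundary of $B_{P'}$ and lies in $B(x,2Aw_P)$. Hence all of $P$ is within distance $(2A+\sqrt{d})w_P$ of that boundary. We charge $P$ to $P'$ and leave the partition as it is.

The ball $B_{P'}$ has radius at most $Aw_{P'}$. For each integer $t \geq 0$, the cubes of side $2^{-t}w_{P'}$ charged to $P'$ are disjoint and lie within distance $C2^{-t}w_{P'}$ of its boundary. Their total volume is thus at most $C2^{-t}\vol(P')$. Summing over $t$ and over selected $P'$ completes the proof.
\end{proof}

Fix $a \leq \ell \leq b$. We will show that $|\Gamma_\ell| \leq Cn2^{-c\theta(\ell-a)}$ with $c \leq 1$, which implies Lemma~\ref{lemma:packing}. Let $j_0 = \lceil a/d \rceil$ and $j_1 = \lfloor (\ell-1)/d \rfloor$, so that $j_1 - j_0 \geq (\ell-a)/d - 2$. If $j_1 < j_0$ there is nothing to prove.

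For $j_0 \leq j \leq j_1$, let $V_j$ be the set of points of $\X$ whose dyadic cubes of sides $2^{-j_0}, \ldots, 2^{-j}$ are all conflicted. These sets decrease with $j$, and $K_\ell \subset V_{j_1}$. Put $J = \lceil 2C_1/\theta \rceil$. If $j + J \leq j_1$ and $Q \subset V_j$ is a dyadic cube of side $2^{-j}$, then by Lemma~\ref{lemma:carleson},
$$ J \cdot \vol(V_{j+J} \cap Q) \ \leq \ \sum_{t=1}^{J} \vol(V_{j+t} \cap Q) \ \leq \ \frac{C_1}{\theta} \vol(Q) .$$
So $\vol(V_{j+J}) \leq \vol(V_j)/2$, and therefore $\vol(V_{j_1}) \leq C2^{-c\theta(\ell-a)}$. Finally, $V_{j_1}$ is a union of dyadic cubes of side $2^{-j_1} \geq r_\ell$, and $\Gamma_\ell$ lies within distance $2Ar_\ell$ of it. By (\ref{eq:count}), $|\Gamma_\ell| \leq Cn\,\vol(V_{j_1})$.

\subsection{The dipole construction: Proof of Lemma~\ref{lemma:dipole}}

We will choose a large constant $\Lambda$, and then a small constant $\beta_o < 1/4$, both depending only on $d$ and $\kappa$. The construction has a parameter $\beta \leq \beta_o$ and produces biases of at least $c_1\beta^d$, where $c_1$ also depends only on $d$ and $\kappa$. We set $\beta = (\gamma/c_1)^{1/d}$. If this exceeds $\beta_o$, then $\gamma$ is bounded below by a constant, and the lemma follows from $W_\gamma \geq 2^a$ on taking $C\gamma \geq 1$.

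\paragraph{The label function.} For each level $\ell$, let $w_\ell$ be the power of two with
$$ \frac{r_\ell}{16\sqrt{d}A} \ < \ w_\ell \ \leq \ \frac{r_\ell}{8\sqrt{d}A} .$$
We use all dyadic cubes $Q$ whose side $w_Q$ lies in $[w_b,w_a]$. There are at most $(b-a)/d+2$ different sides. Let $z_Q$ be the center of $Q$ and let $\rho_Q = \beta w_Q$. The \emph{hole} of $Q$ is $H_Q = B(z_Q,\rho_Q) \subset Q$. Its positive and negative \emph{poles} are the balls of radius $\rho_Q/4$ centered at $z_Q - (\rho_Q/2)e_1$ and $z_Q + (\rho_Q/2)e_1$, respectively.

Let $M_Q$ be the smaller of the numbers of data points in the two poles. Since $b$ is resolved, we may assume $\rho_Q \geq 8\sqrt{d}\,h$, and so
$$ cn\rho_Q^d \ \leq \ M_Q \ \leq \ Cn\rho_Q^d .$$
A hole is \emph{filled} if it meets no larger hole. Filled holes are disjoint. In each of them, set $\eta = +1$ on $M_Q$ points of the positive pole and $\eta = -1$ on $M_Q$ points of the negative pole. Set $\eta = 0$ everywhere else.

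A ball \emph{cuts} a hole if it contains part but not all of it. A hole contributes nothing to the sum of $\eta$ over a ball unless it is filled and cut, and then it contributes at most $M_Q$ in absolute value.

Call $y \in \X_o$ \emph{clear} if $\|y - z_Q\| \geq \Lambda\rho_Q$ for all our cubes $Q$.

\begin{lemma}
The clear points have volume at least $c\,2^{-C\beta^d(b-a)}$.
\label{lemma:clear}
\end{lemma}
\begin{proof}
Let $q$ be the integer with $\Lambda\beta \leq 2^{-q} < 2\Lambda\beta$, and let $p = 2^{d(1-q)} \leq (4\Lambda\beta)^d$. For small $\beta_o$ we have $q \geq 1$ and $pq \leq 1/4$. List the sides in decreasing order. If $w$ is the $j$th side, let $E_j$ be the union, over cubes $Q$ of side $w$, of the $2^d$ dyadic cubes of side $2^{-q}w$ that touch $z_Q$. A point of $\X_o$ outside all the $E_j$ is clear.

Let $v_j = \vol(\X_o \setminus (E_1 \cup \cdots \cup E_j))$, with $v_j = 2^{-d}$ for $j \leq 0$. The set measured by $v_{j-q}$ is a union of dyadic cubes of the $j$th side, and $E_j$ occupies a fraction $p$ of each of them. Thus $v_j \geq v_{j-1} - pv_{j-q}$. It follows by induction that $v_j \geq (1-2p)v_{j-1}$, because the earlier cases give $v_{j-1} \geq (1-2p)^{q-1}v_{j-q} \geq v_{j-q}/2$. The clear points therefore have volume at least $2^{-d}(1-2p)^{(b-a)/d+2}$.
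\end{proof}

\begin{lemma}
For each clear $y$, each level $a \leq \ell \leq b$ and each $s \in \{-1,+1\}$, some ball $B$ at level $\ell$ contains $B(y,r_\ell/4A)$ and has $s \cdot \eta_X(B) \geq c_1\beta^d$.
\label{lemma:steer}
\end{lemma}
\begin{proof}
We treat $s=+1$; for $s=-1$, replace $e_1$ by $-e_1$ in what follows. The constants $c,C$ in this proof do not depend on $\Lambda$ or $\beta$.

{\it A family of balls.} Write $r = r_\ell$ and $w = w_\ell$. Let $Q$ be the cube of side $w$ containing $y + (r/2A)e_1$. Its center $z = z_Q$ is within $r/16A$ of that point. Consider the increasing family
$$ B_t = B(z - te_1, t), \qquad r/2A \leq t \leq Ar .$$
Each $B_t$ contains $B(y,r/4A)$ and lies in $B(y,3Ar) \subset \X$. It contains the positive pole of $Q$ and misses the negative pole.

By Lemma~\ref{lemma:radius}, $|X_{B_t}|$ starts below $nr^d/2$ and ends at $nr^d$ or more. By (\ref{eq:count}), it grows by at most $Cnr^{d-1}(t'-t+h)$ between $t$ and $t' > t$. Since $b$ is resolved, the values of $t$ for which $B_t$ is at level $\ell$ form an interval of length at least $cr$. Pick $t$ uniformly at random from this interval.

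{\it Nearby holes.} Call a hole $H_{Q'}$, with $Q' \neq Q$, \emph{nearby} if it meets $B(y,3Ar)$. Apart from $H_Q$, only nearby holes can be cut. Since $y$ is clear, a nearby hole has
\begin{equation}
\rho_{Q'} \ \leq \ 3Ar/(\Lambda-1) \ \leq \ w/8 ,
\label{eq:nearby}
\end{equation}
the last step for large $\Lambda$. Let $D_{Q'} = \|z_{Q'} - z\|$. Centers of distinct dyadic cubes are at least half the smaller side apart, so $D_{Q'} \geq \min(w,w_{Q'})/2$. Using (\ref{eq:nearby}) if $w_{Q'} \geq w$, and $\beta < 1/4$ otherwise, we see that a nearby hole is at distance at least $D_{Q'}/2$ from $z$. In particular, holes larger than $H_Q$ are at distance at least $w/4 > \rho_Q$ from $z$. So $H_Q$ is filled, and it contributes exactly $M_Q$ to the sum over $B_t$.

For $x \neq z$, we have $x \in B_t$ if and only if $\psi(x) > 1/t$, where
$$ \psi(x) = \frac{2\langle z-x, e_1\rangle}{\|x-z\|^2}, \qquad \|\nabla\psi(x)\| = \frac{2}{\|x-z\|^2} .$$
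A nearby hole is therefore cut only if $1/t$ falls in an interval of length $16\rho_{Q'}/D_{Q'}^2$. As $t \leq Ar$ is uniform on an interval of length at least $cr$,
\begin{equation}
\Pr(B_t \mbox{ cuts } H_{Q'}) \ \leq \ C\rho_{Q'}\,r/D_{Q'}^2 .
\label{eq:cut}
\end{equation}

{\it Large holes.} For each side $w' \geq w$ there are at most $C$ nearby holes, and all have $D_{Q'} \geq cr$. Their radii form a geometric sequence bounded as in (\ref{eq:nearby}). By (\ref{eq:cut}), the probability that any of them is cut is at most $C/\Lambda$. We fix $\Lambda$ so that this is at most $1/4$.

{\it Small holes.} Fix a side $w' < w$. Every point $x$ of a cube $Q'$ of this side has $\|x-z\| \leq (1+\sqrt{d})D_{Q'}$. Summing over the nearby holes of this side,
$$ \sum_{Q'} D_{Q'}^{-1/2} \ \leq \ \frac{C}{(w')^d} \int_{B(z,Cr)} \|x-z\|^{-1/2}\,dx \ \leq \ C (r/w')^d \, r^{-1/2} .$$
A probability is at most its own fourth root. So (\ref{eq:cut}) shows that the expected total of $M_{Q'}$ over the cut holes of this side is at most
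$$ Cn(\beta w')^d \, (\beta w' r)^{1/4} \sum_{Q'} D_{Q'}^{-1/2} \ \leq \ Cn(\beta r)^d \, (\beta w'/r)^{1/4} .$$
The sum over $w' = w/2, w/4, \ldots$ is at most $C\beta^{1/4}M_Q$, and thus at most $M_Q/8$ for small $\beta_o$. By Markov's inequality, the total exceeds $M_Q/2$ with probability at most $1/4$.

Hence there is a $t$ for which $B_t$ is at level $\ell$, no large nearby hole is cut, and the small holes contribute at most $M_Q/2$ in absolute value. For this $t$, we get $\eta_X(B_t) \geq M_Q/(2nr^d) \geq c_1\beta^d$.
\end{proof}

Since $b$ is resolved, $\sqrt{d}\,h < r_b/4A$. By Lemma~\ref{lemma:steer}, every data point within $\sqrt{d}\,h$ of a clear point belongs to $K_b$, at threshold $c_1\beta^d = \gamma$. Lemma~\ref{lemma:clear} and (\ref{eq:count}) now give
$$ |\Gamma_b| \ \geq \ |K_b| \ \geq \ cn\,2^{-C\gamma(b-a)} ,$$
which proves Lemma~\ref{lemma:dipole}.

\subsection{Label complexity for $L_0$: Proof of Theorem~\ref{thm:L0}}

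For the lower bound, apply Theorem~\ref{thm:lower} to the label function of Lemma~\ref{lemma:dipole}. For the upper bound, combine Theorem~\ref{thm:upper} with Lemma~\ref{lemma:packing} at $\theta = \gamma/2$, and stop the algorithm if it is about to exceed the resulting number of queries.

\subsection{The Cantor example: Proof of Theorem~\ref{thm:cantor}}

Identify $X$ with $\{1,\ldots,n\}$, so that the sets $X_B$ are the runs of consecutive integers. Write $n = 2^{4g}$ and $u = 2^g$, and define
$$ S = \bigg\{ \frac{n}{2} + 3n\sum_{j=2}^{g} \omega_j 8^{-j} \ : \ \omega_j \in \{0,1\} \bigg\} \ \subset \ \left[\frac{n}{2}, \ \frac{n}{2} + \frac{3n}{56}\right] .$$
This is a set of $u/2$ even integers, more than $2u$ apart. Let $F(x)$ be the distance from $x$ to $S$, and put $\eta(x) = F(x) - F(x-1)$. By parity, $\eta(x) \in \{-1,+1\}$. The sum of $\eta$ over a run $(x,x']$ is $F(x') - F(x)$.

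For $p \in S$ let $x_p = p + u/128$, and let $x^*$ be the largest of these points. All labels to the right of $\max S$ are $+1$, and there are at least $n/4$ of them. Hence $L_1(x^*) \leq 1$ and $L_2(x^*) \leq \lg(128n/u) = \frac{3}{4}\lg n + 7$. This level is resolved for large $n$, so (b) follows from Theorem~\ref{thm:upper} and Lemma~\ref{lemma:cone}.

\paragraph{Conflicts at every scale.} Each positive difference of two elements of $S$ lies in $n8^{-j} \cdot [18/7, 24/7]$ for some $j$. So if $L$ is a power of two, all differences are at distance at least $L/7$ from $L$. That is, $F(p \pm L) \geq L/7$ for all $p \in S$.

Let $u \leq L \leq n/2$ be a power of two. The run $(x_p - L, x_p]$ has sum at most $u/64 - L/7 \leq -L/8$. If $L \leq n/4$, the run $(p,p+L]$ has sum at least $L/7$. If $L = n/2$, the same is true of the run $(n/2,n]$. Thus each $x_p$ lies in runs of length exactly $L$ with bias at least $\gamma$ towards each label. Let $\ell^*$ be the level with $n/2^{\ell^*+1} = u$.

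\paragraph{The algorithm of \cite{DF23}.} We need the following facts about it. It has a sample size $k' = \Theta(\log n)$, with $k' \geq \ln n$, independent uniform values $T_z$, and thresholds $\tau'_\ell = \min(2^{\ell+2}k'/n,1)$.
\begin{itemize}
\item A ball at level $\ell$ gets an estimated sign once all its points with $T_z \leq \tau'_\ell$ have been queried. With probability $1-\delta'$, this sign is $s$ whenever $s \cdot \eta_X(B) \geq \gamma$ \cite[Lemma 2]{DF23}.
\item The provisional label $\yh_\ell(x)$ is $\bot$ until all of $\B_\ell(x)$ has estimates. It is then ``!'' if both signs occur among the inclusion-minimal members of $\B_{\leq \ell}(x)$. Here these are the runs of length $n/2^{\ell+1}$.
\item The set $U_\ell$ consists of the points with $\yh_\ell(x) = \bot$ for which either $\ell = 0$ or $\yh_{\ell-1}(x) = \,!$.
\item A focused query has $T_z \leq \tau'_\ell$, for the least $\ell$ with $U_\ell \neq \emptyset$. A background query takes the unqueried point with the least $T_z$.
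\item A point $x$ gets no label unless some $\yh_\ell(x)$ is $+1$ or $-1$.
\end{itemize}

With probability $1 - \delta' - o(1)$, three events hold.
\begin{enumerate}
\item[(i)] At all times, $\yh_\ell(x_p) \in \{\bot, !\}$ for all $p \in S$ and $\ell \leq \ell^*$. This follows from the conflicts found above.
\item[(ii)] Each of the disjoint runs $(p,p+u]$ has a point with $T_z \leq \tau'_{\ell^*} = 2k'/u$. This fails with probability at most $|S|e^{-2k'}$.
\item[(iii)] For each $\ell > \ell^*$, some ball of $\B_\ell(x^*)$ has a point with $\tau'_{\ell^*} < T_z \leq \tau'_\ell$. For the levels with $\tau'_\ell = 1$, the point $x^*$ itself works except with probability $2k'/u$. For any other level, a fixed run of length $n/2^{\ell+1}$ works except with probability $e^{-k'}$, since $\tau'_\ell - \tau'_{\ell^*} \geq \tau'_\ell/2$.
\end{enumerate}

Suppose fewer than $|S|$ queries have been made. By (ii), some run $(p,p+u]$ has an unqueried point with $T_z \leq \tau'_{\ell^*}$. So the next background query has $T_z \leq \tau'_{\ell^*}$. Also $\yh_{\ell^*}(x_p) = \bot$, and then (i) puts $x_p$ in $U_\ell$ for some $\ell \leq \ell^*$. So the next focused query also has $T_z \leq \tau'_{\ell^*}$.

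Throughout this period, (iii) therefore gives $\yh_\ell(x^*) = \bot$ for all $\ell > \ell^*$. Together with (i), this leaves $x^*$ without a label. Since $|S| = n^{1/4}/2$, part (a) follows.

\end{document}
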